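# Sharp Worst-case Orders for Affine, Diagonal, and Interpolatory Reduced-order Models of Parametric Linear Time-invariant Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\mathcal H_2$-optimal reduced-order model with simple poles is both diagonal and an interpolatory projection. We show that, once the dynamics depend on a parameter, each property can force a model to be much larger than necessary. For two classes of dissipative single-input single-output systems, affine in a fixed number $d$ of parameters on a cube, we determine up to constants the worst-case order needed for a sufficiently small $\mathcal H_2\otimes\mathcal L_2$ error $e^{-N}$. For dynamics with fixed norm bounds and $d\ge1$, general affine models need order $N^{(d+1)/2}$. Diagonal models need its square, and so do interpolatory projections, even two-sided ones at the best possible points. For parabolic dynamics with moderate parameter variation, the orders are $N^2+N^{(d+2)/2}$ and $N^{d+2}$, independently of the discretization.

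## 1 Introduction

Let the full-order model (FOM) be a real single-input single-output system

$$
\dot x=A(q)x+bu,\qquad y=c^Tx,\qquad A(q)=A_0+\sum_{k=1}^dq_kA_k,
\tag{1.1}
$$

with $q\in\mathcal Q=[-1,1]^d$ and transfer function $H(s,q)=c^T(sI-A(q))^{-1}b$. A reduced-order model (ROM) of order $r$ has the transfer function

$$
\hat H(s,q)=\hat c(q)^T\big(s\hat E(q)-\hat A(q)\big)^{-1}\hat b(q)
\tag{1.2}
$$

with an $r\times r$ pencil. Its $\mathcal H_2\otimes\mathcal L_2$ error is

$$
\|H-\hat H\|=\Big(\frac1{2\pi}\int_{\mathcal Q}\int_{\mathbb R}|H(i\omega,q)-\hat H(i\omega,q)|^2\,d\omega\,d\nu(q)\Big)^{1/2},
\tag{1.3}
$$

where $\nu$ is the normalized Lebesgue measure.

For $d=0$, an optimal ROM with simple poles interpolates $H$ at its mirrored poles and can be obtained by projection onto snapshots at those points [ML67, GAB08]. This is the basis of the iterative rational Krylov algorithm (IRKA).

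Two lines of work carry this picture to $d\ge1$. Baur et al. [BBBG11] developed interpolatory projections and found optimal points when only the input and output maps depend on $q$. Mlinarić, Benner, and Gugercin [MBG24] derived interpolatory optimality conditions for diagonal ROMs with moving poles, and proposed an IRKA-like algorithm as the next step. Neither work determines how close such ROMs come to the best ROM of the same order. The direct optimization of all reduced matrices by Hund et al. [HMMS22] gave markedly smaller errors in experiments, which suggests a gap.

Our goal is to determine this gap. We treat the class $\mathcal F$ of dissipative systems with $\|A_0\|\le\kappa_0$ and $\|A_k\|\le\kappa_1$, defined in (5.1), and the parabolic class $\mathcal P$, defined in (6.1). Put $N=\log(1/\varepsilon)$ and

$$
(L_0,L_1)=(\kappa_0N,\ \kappa_1N)\ \text{ for }\mathcal F,\qquad (L_0,L_1)=(N^2,\ N)\ \text{ for }\mathcal P .
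$$

For sufficiently small $\varepsilon$, Theorems 5.1 and 6.1 give the following worst-case orders, up to constants depending only on $d$.

| Type of ROM | Order needed for error $\varepsilon$ |
|---|---|
| any ROM, non-parametric FOM | $L_0$ |
| affine | $L_0+\sqrt{L_0L_1^d}$ |
| affine and diagonal | $L_0L_1^d$ |
| interpolatory projection, best points | $L_0L_1^d$ |

Thus one parameter costs only a constant factor in $\mathcal F$, and two parameters cost only a constant factor in $\mathcal P$. An algorithm that returns a diagonal ROM or an interpolatory projection cannot achieve this, however it selects its poles or points.

Upper bounds of the product type $L_0L_1^d$ are familiar from reduced basis theory, where they come from Kolmogorov widths; see [OR16], and [BCN25] for a recent frequency-domain treatment. Widths measure state errors, so they do not bound the output error of a two-sided projection from below. That lower bound is our main technical contribution. It combines an adversary argument in the style of [Nem92] with a counting lemma in the tradition of [War68, YC04].

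The algebraic reason for the square root is known. Splitting variables into left and right groups gives small multivariate realizations [AIL12, AGP24] and small determinantal representations of polynomials [BvDD+17]. Splitting a single variable goes back to [PS73]. We add a dissipative version of this construction and prove that it has optimal order for model reduction.

Section 2 fixes definitions. Sections 3 and 4 contain the general construction and lower bounds, which Sections 5 and 6 apply to the two classes. Section 7 concludes.

## 2 Background

We compare three types of ROMs. Complex matrices are allowed, and the determinant of the reduced pencil must not vanish identically.

* An **affine ROM** is (1.2) with $\hat E,\hat A,\hat b,\hat c$ affine in $q$.
* A **diagonal ROM** is an affine ROM with $\hat E$ and $\hat A$ diagonal. This includes the ROMs of [MBG24, Sections 4 and 5].
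* An **interpolatory projection** of order at most $r$ is built from
$$X(s,q)=(sI-A(q))^{-1}b,\qquad Y(s,q)=(sI-A(q))^{-T}c .$$
Choose points $p_j\in\mathbb C^{d+1}$ where these inverses exist, and downward closed sets $\Lambda_j\subset\mathbb N_0^{d+1}$ with $\sum_j|\Lambda_j|\le2r$. For each $j$, collect the *snapshots* $\partial^\alpha X(p_j)$, $\alpha\in\Lambda_j$, or the snapshots $\partial^\alpha Y(p_j)$, $\alpha\in\Lambda_j$. Let $V$ and $W$ have the same number, at most $r$, of columns taken from this collection. The ROM is $(W^TV,\ W^TA(q)V,\ W^Tb,\ V^Tc)$.

The last definition covers one-sided and two-sided interpolation, moment matching, and frequency-domain reduced basis methods. The points may depend on the FOM in any way. Taking real and imaginary parts amounts to adding conjugate points.

For a class of FOMs, let $r_{\rm aff}(\varepsilon)$ be the least $r$ such that every member has an affine ROM of order at most $r$ and error at most $\varepsilon$. Define $r_{\rm diag}$ and $r_{\rm proj}$ likewise. Our lower bounds use only the integral (1.3), so they also cover unstable ROMs. Our upper bounds use real ROMs with constant $\hat E\succ0$, $\hat b$, $\hat c$ that are asymptotically stable on all of $\mathcal Q$.

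Throughout, $K$ denotes a large constant depending only on $d$, whose value may change. The symbols $\lesssim$ and $\asymp$ hide such constants. Vector norms are Euclidean, and $\sigma_j$ is the $j$th largest singular value. We use two classical facts repeatedly.

**Bézout's bound.** A square polynomial system has at most as many nondegenerate solutions as the product of its degrees.

**Maximal volume.** Let $f_1,\dots,f_m$ be linearly independent continuous real functions on a compact set, and let $p_1,\dots,p_m$ maximize $|\det[f_j(p_i)]|$. By Cramer's rule, the associated Lagrange functions are bounded by $1$.

## 3 Small Dissipative Realizations

We first realize a transfer function with $m_0m^d$ free coefficients using about the square root of that many states.

**Lemma 3.1.** *Let $\phi(s)=(sI+R_0)^{-1}b_0$, where $R_0$ and $b_0$ are real of size $m_0$ and $R_0+R_0^T\succ0$. Let $m\le m_0$ be a power of two. Let $\tilde H(s,q)=\phi(s)^Tp(q)$, where $p$ is a vector of real polynomials of degree less than $m$ in each variable. Then*

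$$
\tilde H=\hat c^T\big(s\hat E_0-\hat A(q)\big)^{-1}\hat b,\qquad \hat E_\eta=\operatorname{diag}(\eta I,I_{m_0}),
$$

*with order at most $K\big(m_0+\sqrt{m_0m^d}\big)$, where $\hat A$ is real and affine and $\hat A(q)+\hat A(q)^T\prec0$ on $\mathcal Q$. Replacing $\hat E_0$ by $\hat E_\eta$, $\eta>0$, gives stable ROMs that converge to $\tilde H$ in $\mathcal H_2$ as $\eta\to0$, uniformly in $q$.*

*Proof.* The case $d=0$ is immediate, so let $d\ge1$. Write $t_n(x)=(T_0(x),\dots,T_{n-1}(x))^T$ for the vector of Chebyshev polynomials. Let $S$ be $1-\frac1{2n}$ times the $n\times n$ lower shift, and put

$$
R_n(x)=(I-S^2)^{-1}(I-2xS+S^2).
\tag{3.1}
$$

Then $R_n(\pm1)=(I\mp S)(I\pm S)^{-1}$. For $v=(I\pm S)w$,

$$
v^TR_n(\pm1)v=|w|^2-|Sw|^2\ge|v|^2/(4n).
$$

Since $R_n$ is affine, this bound holds on $[-1,1]$. The generating function $\frac{1-z^2}{1-2xz+z^2}=1+2\sum_{j\ge1}T_j(x)z^j$ shows that $t_n(x)$ is a constant diagonal matrix times $R_n(x)^{-1}e_1$.

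Let $M=m_0m^d$, and let $l\ge0$ be minimal with $m_02^l\ge\sqrt M$. Write $2^l=m^{k-1}a$, where $1\le k\le d$ and $a$ divides $m$. The products $T_iT_{aj}$ with $0\le i<a$ and $0\le j<m/a$ have distinct degrees, so they form a basis of the polynomials of degree less than $m$. Hence $\tilde H=f^TCg$ for a constant matrix $C$, where

$$
\begin{aligned}
f&=\phi(s)\otimes t_m(q_1)\otimes\dots\otimes t_m(q_{k-1})\otimes t_a(q_k),\\
g&=\big(T_{aj}(q_k)\big)_{j<m/a}\otimes t_m(q_{k+1})\otimes\dots\otimes t_m(q_d).
\end{aligned}
$$

The length of $f$ is at most $\max(m_0,2\sqrt M)$. The length of $g$ is at most $\sqrt M$, and its first factor is a subvector of $t_m(q_k)$.

Applying $w\otimes t=(I\otimes t)w$ repeatedly gives

$$
\tilde H=C_{d+2}G_{d+2}^{-1}C_{d+1}\cdots C_1G_1^{-1}C_0
$$

with constant $C_i$. Here $G_{d+2}=sI+R_0^T$, and every other $G_i$ is some $I\otimes R_n(q_j)$ or its transpose. Each has size at most $\max(m_0,2\sqrt M)$.

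Let $s\hat E_0-\hat A(q)$ be block bidiagonal, with diagonal blocks $G_i$ and subdiagonal blocks $-\lambda C_i$. Put $C_0$ in the first block of $\hat b$ and $\lambda^{-d-1}C_{d+2}$ in the last block of $\hat c^T$. This realizes $\tilde H$, and $\hat A+\hat A^T\prec0$ on $\mathcal Q$ for small $\lambda>0$.

Passing to $\hat E_\eta$ replaces $G_i$ by $\eta sI+G_i$ for $i\le d+1$. On the imaginary axis the inverses stay bounded and change by $O(\min(1,\eta|s|))$. Since $G_{d+2}^{-1}=O(1/(1+|s|))$, the $\mathcal H_2$ error is $O(\sqrt\eta)$. ∎

After scaling by $\hat E_\eta^{-1/2}$, these ROMs have $\hat E=I$, an affine $\hat A$, and constant $\hat b,\hat c$. For $d=1$ this is the form in [MBG24, Section 5] with only diagonality removed.

## 4 Lower Bounds for Arbitrary Poles and Points

A diagonal ROM has $O(r)$ free parameters, so parameter counting limits its accuracy. An interpolatory projection also has $O(r)$ free parameters, but its matrices contain about $r^2$ further numbers that depend on the FOM. The next lemma permits such dependence. In it, $\xi$ will describe the FOM and $\theta$ the free choices.

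**Lemma 4.1.** *Let $F=P/Q$ map $(\xi,\theta)\in\mathbb R^n\times\mathbb R^k$ to $\mathbb R^m$, where $k\ge1$ and $P,Q$ are real polynomials of degree at most $\delta\ge1$. Suppose that $\sigma_{2k}(\partial_\xi F)\ge1$ wherever $Q\ne0$. Then the set*

$$
\{\xi\in[0,1]^n:\ Q(\xi,\theta)\ne0\text{ and }|F(\xi,\theta)|<\eta\text{ for some }\theta\}
$$

*has measure at most $(6nm\delta^2\eta)^k$.*

*Proof.* The two conditions together are equivalent to $f:=\eta^2Q^2-|P|^2>0$. Put $f_\lambda=f-\lambda(1+|\theta|^2)^{\delta+1}$. The set in question is the increasing union, as $\lambda\downarrow0$, of

$$
S_\lambda=\{\xi\in[0,1]^n:\max_\theta f_{2\lambda}(\xi,\theta)>0\}.
$$

Fix $\lambda$. For $|a|<\lambda$, the polynomial $g=f_\lambda-a^T\theta$ satisfies $f_{2\lambda}\le g\le f$ and tends to $-\infty$ as $|\theta|\to\infty$. Thus, for $\xi\in S_\lambda$, the function $g(\xi,\cdot)$ has a critical point at which $f>0$. By the theorems of Sard and Fubini, we can choose $a$ so that all critical points are nondegenerate for almost every $\xi$.

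The set

$$
Z=\{(\xi,\theta):\ \xi\in(0,1)^n,\ \nabla_\theta g=0,\ \det\nabla^2_\theta g\ne0,\ f>0\}
$$

is locally a graph $\theta=\theta(\xi)$. Give it the measure $d\xi$ on each sheet, so that $|S_\lambda|\le|Z|$. The total derivative $J=\partial_\xi F+\partial_\theta F\,\theta'(\xi)$ differs from $\partial_\xi F$ by a matrix of rank at most $k$. Hence $\sigma_k(J)\ge1$, and the Cauchy–Binet formula gives

$$
\sum_{|I|=|I'|=k}|\det J_{I',I}|\ge1\quad\text{on }Z.
\tag{4.1}
$$

Fix $I$ and $I'$. The map $(\xi,\theta)\mapsto(\xi_{I^c},F_{I'})$ on $Z$ has Jacobian $|\det J_{I',I}|$, and its image has measure at most $(2\eta)^k$. A regular preimage of $(\xi_{I^c},y)$ solves

$$
\nabla_\theta g=0,\qquad P_{I'}-yQ=0
$$

in the $2k$ unknowns $(\xi_I,\theta)$. This solution is nondegenerate, since the determinant of the system is $\pm Q^k\det\nabla_\theta^2g\,\det J_{I',I}$. By Bézout's bound there are at most $(3\delta^2)^k$ such preimages. The area formula now gives $\int_Z|\det J_{I',I}|\le(6\delta^2\eta)^k$. Sum over the at most $(nm)^k$ pairs and use (4.1). ∎

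We apply the lemma to systems with many well separated snapshots. Let $(A^\circ(q),b^\circ)$ be a real affine pair of order $M$, and put

$$
v(s,q)=(sI-A^\circ(q))^{-1}b^\circ,\qquad g_\beta=\beta^Tv\quad(\beta\in\mathbb R^M).
$$

For $0<\gamma\le1$, call the pair **$\gamma$-rich** if $A^\circ+A^{\circ T}\preceq-I$ on $\mathcal Q$, $|b^\circ|\le1$, $\|A_k^\circ\|\le1/\gamma$ for $0\le k\le d$, and

$$
\int_{\frac12\mathcal Q}\|g_\beta(\cdot,q)\|_{\mathcal H_2}^2\,d\nu(q)\ge\gamma^2|\beta|^2\qquad\text{for all }\beta\in\mathbb R^M .
\tag{4.2}
$$

In the rest of this section, a function is evaluated at $(\omega,q)\in\mathbb R^{d+1}$ by setting $s=i\omega$.

**Lemma 4.2.** *For a $\gamma$-rich pair there are points $z_1,\dots,z_M\in\mathbb R\times\frac12\mathcal Q$ with the following property. For $\rho=\gamma^3/(KM)$ and every $u\in[-\rho,\rho]^{d+1}$, the matrix $\Phi_u$ with rows $\operatorname{Re}v(z_i+u)^T$ satisfies $\sigma_M(\Phi_u)\ge\rho$.*

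*Proof.* The real part of an $\mathcal H_2$ function carries half of its squared norm. Also $|v|\le2/|\omega|$ for $|\omega|\ge2(d+1)/\gamma$. Hence (4.2) implies $\max|\operatorname{Re}g_\beta|\gtrsim\gamma^2|\beta|$ on $[-K\gamma^{-2},K\gamma^{-2}]\times\frac12\mathcal Q$.

Choose maximal volume points in this set. Then $\max|\operatorname{Re}g_\beta|\le\sqrt M\,|\Phi_0\beta|$, so $\sigma_M(\Phi_0)\gtrsim\gamma^2/\sqrt M$. The resolvent has norm at most $2$, so the first derivatives of $v$ are bounded by $4/\gamma$. Therefore $\|\Phi_u-\Phi_0\|\lesssim\sqrt M\rho/\gamma$, which proves the claim. ∎

**Theorem 4.3.** *There is $K=K(d)$ such that the following holds for every $\gamma$-rich pair of order $M\ge K$ and every $\varepsilon\le(\gamma/M)^K$.*

*(a) There is $c$ with $|c|\le1$ such that, for the FOM $(A^\circ,b^\circ,c)$, every affine ROM of order at most $\sqrt M/K$ and every diagonal ROM of order at most $M/K$ has error greater than $\varepsilon$.*

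*(b) There is $\Xi\in[0,1]^{M\times M}$ such that, for the FOM*

$$
A(q)=\begin{bmatrix}A^\circ(q)&0\\ \Xi/(4M)&A^\circ(q)^T\end{bmatrix},\qquad b=\begin{bmatrix}b^\circ\\0\end{bmatrix},\qquad c=\begin{bmatrix}0\\b^\circ\end{bmatrix},
\tag{4.3}
$$

*every interpolatory projection of order at most $M/K$ has error greater than $\varepsilon$.*

*Proof.* With $z_i$ and $\rho$ from Lemma 4.2, define

$$
F=4M^{5/2}\rho^{-2}\big((H-\hat H)(z_i+u)\big)_{i=1}^M\in\mathbb C^M\cong\mathbb R^{2M}.
$$

Suppose that $\|H-\hat H\|\le\varepsilon$. The mean of $|(H-\hat H)(z_i+u)|^2$ over $u\in[-\rho,\rho]^{d+1}$ is then at most $\pi\rho^{-d-1}\varepsilon^2$. So there is a shift $u$ for which the reduced pencil is invertible at all $z_i+u$ and

$$
|F|<\eta:=8M^3\rho^{-(d+5)/2}\varepsilon .
\tag{4.4}
$$

Write $u_j=2\rho w_j/(1+w_j^2)$, and include $w\in\mathbb R^{d+1}$ among the free parameters $\theta$. We take $k=\lfloor M/4\rfloor$, adding dummy parameters when necessary.

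(a) Let $c=\xi/M$ with $\xi\in[0,1]^M$. The other entries of $\theta$ are the real and imaginary parts of the reduced matrices. There are at most $8(d+1)r^2$ of these for an affine ROM and $8(d+1)r$ for a diagonal ROM, so $k$ parameters suffice.

By Cramer's rule, $F$ is rational of degree at most $M^K$. The ROM does not depend on $\xi$, so Lemma 4.2 gives $\sigma_M(\partial_\xi F)\ge1$. Apply Lemma 4.1 for each order and both types. The set of $\xi$ for which (4.4) is possible has measure at most $\big((M/\gamma)^K\varepsilon\big)^k$. This is less than $1$ if the constant in the theorem is large enough.

(b) Now $\xi=\Xi$ and $H=v^T\Xi v/(4M)$. Fix the discrete choices in the projection: the sets $\Lambda_j$, the choices between $X$ and $Y$, and the columns of $V$ and $W$. The snapshots can be listed so that each either starts a new point or is a first derivative of an earlier one. Hence there are at most $(Kr)^{2r}\le M^{Kk}$ such choices.

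The other entries of $\theta$ are the at most $4(d+1)r$ real coordinates of the points $p_j$. By Cramer's rule, $F=P/Q$ with degrees at most $M^K$, where $Q\ne0$ exactly when all the required inverses exist. It remains to verify the hypothesis on $\partial_\Xi F$.

Fix $(\Xi,\theta)$ with $Q\ne0$. Let $U\subset\mathbb R^M$ be spanned by the real and imaginary parts of both blocks of all snapshots, so that $\dim U\le8r$. For $\alpha,\beta\in U^\perp$, the matrix

$$
\Delta=\begin{bmatrix}0&0\\ \alpha\beta^T&0\end{bmatrix}
$$

and its transpose annihilate every snapshot. With $\mathcal K=sI-A(q)$, the snapshots of $X$ are determined by

$$
\mathcal K X=b,\qquad \mathcal K\,\partial^\mu X=-\sum_l\mu_l(\partial_l\mathcal K)\,\partial^{\mu-e_l}X\quad(0\ne\mu\in\Lambda_j)
$$

at $p_j$. Those of $Y$ are determined by the transposed equations. Neither $\partial_l\mathcal K$ nor $\det\mathcal K$ depends on $\Xi$. Adding a multiple of $\alpha\beta^T$ to $\Xi$ therefore leaves all snapshots unchanged, and it leaves the ROM unchanged because $\Delta V=0$. Consequently,

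$$
\partial_\Xi F[\alpha\beta^T]=M^{3/2}\rho^{-2}\big(g_\alpha(z_i+u)\,g_\beta(z_i+u)\big)_{i=1}^M .
\tag{4.5}
$$

Apply the maximal volume fact to the subspace $\Phi_uU^\perp\subset\mathbb R^M$. It has a basis with entries bounded by $1$ that is the identity on a set $I$ of at least $M-8r$ coordinates. Choose $\alpha\in U^\perp$ so that $\Phi_u\alpha$ is the sum of this basis. Then

$$
|\alpha|\le M^{3/2}/\rho,\qquad |g_\alpha(z_i+u)|\ge1\quad(i\in I).
$$

Let $\beta$ range over the vectors in $U^\perp$ for which $\Phi_u\beta$ vanishes outside $I$. These form a space of dimension at least $M-16r\ge2k$. On it, the norm of (4.5) is at least

$$
M^{3/2}\rho^{-2}|\Phi_u\beta|\ge M^{3/2}\rho^{-1}|\beta|\ge\|\alpha\beta^T\|_F .
$$

Thus $\sigma_{2k}(\partial_\Xi F)\ge1$. Apply Lemma 4.1 and sum over the discrete choices. The set of $\Xi$ for which (4.4) is possible again has measure at most $\big((M/\gamma)^K\varepsilon\big)^k<1$. ∎

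Part (b) shows that, for these FOMs, an accurate interpolatory projection must keep a fixed fraction of all states. Although its matrices have $r^2$ entries, at least $M-16r$ independent changes of the transfer function leave them untouched.

## 5 Bounded Dynamics

For $\kappa_0\ge4$ and $1\le\kappa_1\le\kappa_0$, let $\mathcal F$ consist of all FOMs (1.1), of any order, with

$$
A(q)+A(q)^T\preceq-2I\ \text{ on }\mathcal Q,\qquad\|A_0\|\le\kappa_0,\qquad\|A_k\|\le\kappa_1\ \ (k\ge1),\qquad|b|,|c|\le1 .
\tag{5.1}
$$

Thus $\kappa_0$ measures bandwidth and $\kappa_1$ parameter sensitivity, both relative to the damping.

**Theorem 5.1.** *Let $d\ge0$ and $N=\log(1/\varepsilon)\ge K\log\kappa_0$. Put $L_0=\kappa_0N$ and $L_1=\kappa_1N$. For the class $\mathcal F$,*

$$
r_{\rm aff}(\varepsilon)\asymp L_0+\sqrt{L_0L_1^d},\qquad r_{\rm diag}(\varepsilon)\asymp r_{\rm proj}(\varepsilon)\asymp L_0L_1^d .
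$$

*The lower bounds for $r_{\rm aff}$ and $r_{\rm diag}$ hold already for FOMs whose matrices $A_k$ are simultaneously unitarily diagonalizable.*

*Proof.* **Lower bounds.** Let $\tau\ge8\pi$. Take the integer vectors $j$ with $1\le j_0\le\kappa_0\tau/(8\pi)$ and $1\le j_k\le\kappa_1\tau/(2\pi)$ for $k\ge1$, and set

$$
A^\circ(q)=\bigoplus_j\begin{bmatrix}-2&-\omega_j(q)\\ \omega_j(q)&-2\end{bmatrix},\qquad\omega_j(q)=\frac{2\pi}\tau\Big(j_0+\sum_{k\ge1}j_kq_k\Big).
$$

The order is $M\asymp\kappa_0\kappa_1^d\tau^{d+1}$. Let each block of $b^\circ$ be $\sqrt{2/M}\,(1,0)^T$. In the variables $z=(t,tq)$, the impulse response of $g_\beta$ is

$$
\sqrt{2/M}\,e^{-2t}\sum_j\big(\beta_j\cos(2\pi j\cdot z/\tau)+\beta_j'\sin(2\pi j\cdot z/\tau)\big).
$$

These trigonometric functions are orthogonal on the box $[\tau,2\tau]\times[-\tau/2,\tau/2]^d$. On that box, $q\in\frac12\mathcal Q$ and $dt\,d\nu\ge(4\tau)^{-d}dz$. Hence the pair is $\gamma$-rich with $\gamma=2^{-d}e^{-4\tau}/M$. Both FOMs of Theorem 4.3 belong to $\mathcal F$, because the coupling in (4.3) has norm at most $1/4$.

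Take $\tau$ to be a sufficiently small constant multiple of $N$. Since $\log M\lesssim\log(\kappa_0N)$, the assumption on $N$ makes Theorem 4.3 applicable with tolerance $2\varepsilon$. This gives

$$
r_{\rm diag},\ r_{\rm proj}\gtrsim L_0L_1^d,\qquad r_{\rm aff}\gtrsim\sqrt{L_0L_1^d}.
$$

To obtain $r_{\rm aff}\gtrsim L_0$, use the FOM constructed in part (a) for $d=0$. An affine ROM of order $r$ and error at most $\varepsilon$ yields, at some fixed $q$, a strictly proper rational function of degree at most $r$ with error at most $\varepsilon$. A small perturbation makes its poles simple and keeps the error below $2\varepsilon$. The diagonal lower bound for $d=0$ then applies.

**An interpolant of the state.** Put $\kappa=\kappa_0+d\kappa_1+1$ and $\zeta=(\kappa-s)/(\kappa+s)$. Suppose each complex $q_k$ lies within $1/(2(d+1)\kappa_1)$ of $[-1,1]$. Then $A=A(q)$ satisfies $A+A^*\preceq-I$ and $\|A\|\le\kappa$. The inequality

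$$
|(\kappa I+A)x|^2\le|(\kappa I-A)x|^2-2\kappa|x|^2
$$

shows that $\mathsf T=(\kappa I+A)(\kappa I-A)^{-1}$ has norm at most $1-1/(4\kappa)$. Therefore

$$
f(\zeta,q):=(s+\kappa)X(s,q)=2\kappa(\kappa I-A)^{-1}(I-\zeta\mathsf T)^{-1}b
$$

is holomorphic and bounded by $16\kappa$ for such $q$ and $|\zeta|\le1+1/(8\kappa)$. Its coefficient of $\zeta^j\prod_kT_{\alpha_k}(q_k)$ is thus at most $K\kappa\exp\big(-j/(K\kappa_0)-|\alpha|/(K\kappa_1)\big)$.

Interpolate $f$ on the grid given by $\zeta^{m_0}=-1$ and $T_m(q_k)=0$, where $m\le m_0$ are powers of two. Interpolation sends each basis function to zero or to a basis function up to sign. So the error is at most twice the sum of the omitted coefficients. For suitable $m_0\asymp L_0$ and $m\asymp L_1$, the interpolant $\tilde f$ gives

$$
\tilde X=\frac{\tilde f}{s+\kappa},\qquad|X-\tilde X|\le\frac{\varepsilon^2}{|s+\kappa|}\quad\text{on }i\mathbb R\times\mathcal Q .
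\tag{5.2}
$$

The grid is symmetric under conjugation, so $\tilde f$ has real coefficients.

**Upper bound for affine ROMs.** Use (3.1) with $n=m_0$, and put $R_0=\kappa R_{m_0}(1)$ and $b_0=(I+S)^{-1}e_1$. Then

$$
\phi(s)=(s+\kappa)^{-1}(I-\zeta S)^{-1}e_1 ,
$$

whose entries are nonzero multiples of $\zeta^j/(s+\kappa)$. Apply Lemma 3.1 to $c^T\tilde X$.

**Upper bound for projections.** The $m_0m^d$ snapshots of $X$ on the grid span a space that is closed under conjugation and contains $\tilde X(s,q)$. Let $\Pi$ be the orthogonal projector onto it and $\hat X$ the Galerkin solution. The Galerkin ROM is dissipative, and

$$
\Pi(sI-A)(\Pi X-\hat X)=\Pi A(X-\Pi X).
$$

Hence $|X-\hat X|\le(1+\kappa)|X-\tilde X|$ on $i\mathbb R\times\mathcal Q$. By (5.2), the error is at most $\varepsilon$.

**Upper bound for diagonal ROMs.** The impulse response is

$$
h(z)=c^T\exp\Big(\sum_{k=0}^dz_kA_k\Big)b,\qquad z=(t,tq),
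$$

and $|h|\le e^{-t}$. Now let $\tau=4N$. Since $\|e^{tA_0}\|\le1$, the Dyson series bounds the part of $h$ of degree $j$ in $z_1,\dots,z_d$ by $(d\kappa_1t)^j/j!$. The full Taylor series of $h$ is majorized by that of $\exp(\kappa_0z_0+\kappa_1\sum_{k\ge1}z_k)$.

Truncate first at degree $K\kappa_1\tau$ in $z_1,\dots,z_d$, and then at degree $K\kappa\tau$ in $z_0$. The resulting polynomial $P$ satisfies

$$
|h-P|\le e^{-\tau}\quad(t\le4\tau),\qquad|P|\le e^{\kappa t}\quad(t\ge0).
$$

Let $\mu=8\kappa$ and $\chi(t)=e^{-\mu t}\sum_{j\le\mu\tau}(\mu t)^j/j!\in[0,1]$. Chernoff's bounds for the Poisson distribution give

$$
1-\chi\le2^{-\mu\tau}e^{\mu t}\le e^{-\tau}\quad(t\le\tau/2),\qquad\chi\le2^{\mu\tau}e^{-\mu t/2}\le e^{-2\kappa t}\quad(t\ge4\tau).
$$

It follows that $\|h-\chi P\|_{L_2(dt\,d\nu)}\lesssim e^{-\tau/2}=\varepsilon^2$.

The function $\chi P$ is $e^{-\mu z_0}$ times a polynomial of degree $O(L_0)$ in $z_0$ and $O(L_1)$ in each other variable. In this polynomial, replace each $z_k$ by $(e^{\eta z_k}-1)/\eta$. The result is a sum of $O(L_0L_1^d)$ exponentials $e^{t\lambda(q)}$ with real affine $\lambda$, which is the impulse response of a diagonal ROM. It is stable for small $\eta$ and tends to $\chi P$ by dominated convergence. ∎

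The small affine ROM is computed from samples of $H$ alone, and its limit $\eta=0$ interpolates $H$ on the whole grid. For $\kappa_0=\kappa_1$ and $d\ge1$, this amounts to about $r^2$ interpolation conditions at order $r$. Interpolation therefore does attain the optimal rate, but through a different realization.

The gap also persists if a power of the optimal error is tolerated.

**Corollary 5.2.** *Fix $d\ge1$, $\kappa_0$, $\kappa_1$, and $p\ge1$. There are $a,a'>0$ such that, for all large $r$ and $\varepsilon=\exp(-ar^{2/(d+1)})$:*

1. *every FOM in $\mathcal F$ has a stable affine ROM of order at most $r$ with error at most $\varepsilon^p$;*
2. *for some simultaneously diagonalizable FOM in $\mathcal F$, every diagonal ROM of order at most $a'r^2$ has error greater than $\varepsilon$;*
3. *for some FOM in $\mathcal F$, every interpolatory projection of order at most $a'r^2$ has error greater than $\varepsilon$.*

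*Proof.* By Theorem 5.1, accuracy $\varepsilon^p$ requires affine order at most a constant times $(pa)^{(d+1)/2}r$. This is at most $r$ for small $a$. The other two orders, at accuracy $\varepsilon$, are at least a constant times $a^{d+1}r^2$. ∎

## 6 Parabolic Dynamics

The bounds in (5.1) deteriorate when a diffusion problem is discretized more finely. We now let $\mathcal P$ consist of all FOMs with $|b|,|c|\le1$ and

$$
A(q)=-D^{1/2}\Big(I+B_0+\sum_{k=1}^dq_kB_k\Big)D^{1/2},\qquad D=D^T\succeq I,\qquad\sum_{k=0}^d\|B_k\|\le\frac12 .
\tag{6.1}
$$

There is no upper bound on $D$.

**Theorem 6.1.** *Let $d\ge0$ and $N=\log(1/\varepsilon)\ge K$. For the class $\mathcal P$,*

$$
r_{\rm aff}(\varepsilon)\asymp N^2+N^{(d+2)/2},\qquad r_{\rm diag}(\varepsilon)\asymp r_{\rm proj}(\varepsilon)\asymp N^{d+2}.
$$

*Proof.* **Lower bounds.** For an integer $m$, let

$$
A^\circ(q)=-\operatorname{diag}\big(e^{j/m}(1+w\cdot q)\big),\qquad0\le j<m^2,\qquad w\in\tfrac1{4(d+1)m}\{0,\dots,m-1\}^d .
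$$

The order is $M=m^{d+2}$. Let all entries of $b^\circ$ equal $M^{-1/2}$. Both FOMs of Theorem 4.3 then belong to $\mathcal P$.

The Mellin transform of the impulse response of $g_\beta$ is $M^{-1/2}\Gamma(z)\psi_z(q)$, where

$$
\psi_z(q)=\sum_wa_w(z)(1+w\cdot q)^{-z},\qquad a_w(z)=\sum_j\beta_{jw}e^{-jz/m}.
$$

Take $z=\frac12+i\omega$ with $|\omega|\le\pi m$. There $|\Gamma(z)|\ge e^{-Km}$, and Parseval's identity gives $\int|a(z)|^2d\omega\ge e^{-m}|\beta|^2$. By the Mellin–Plancherel theorem, richness with $\gamma=e^{-Km}$ follows from

$$
\|\psi_z\|_{L_2(\frac12\mathcal Q)}\ge e^{-Km}|a(z)| .
\tag{6.2}
$$

To prove (6.2), normalize $|a(z)|=1$. The coefficient of $q^\alpha$ in $\psi_z$ is

$$
\pm\frac{z(z+1)\cdots(z+|\alpha|-1)}{\alpha!}\sum_wa_ww^\alpha ,
$$

and the prefactor has modulus at least $2^{-|\alpha|}$. By Lagrange's formula, the inverse Vandermonde matrix of the equispaced grid has norm at most $e^{Km}$. So some coefficient, and hence the maximum of $|\psi_z|$ on the unit polydisc, is at least $e^{-Km}$.

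On the polydisc of radius $3$ we have $|\psi_z|\le e^{Km}$. The two-constants theorem [Ran95], applied in each variable, gives a $\vartheta\in(0,1]$ depending only on $d$ such that

$$
\max_{|q_k|\le1}|\psi_z|\le\Big(\max_{\frac12\mathcal Q}|\psi_z|\Big)^{\vartheta}\Big(\max_{|q_k|\le3}|\psi_z|\Big)^{1-\vartheta}.
$$

Thus $\max_{\frac12\mathcal Q}|\psi_z|\ge e^{-Km}$. Since $|\nabla\psi_z|\le e^{Km}$ there, (6.2) follows.

Apply Theorem 4.3 with $m$ a small multiple of $N$. The bound $r_{\rm aff}\gtrsim N^2$ follows from the case $d=0$, as in Theorem 5.1.

**An interpolant of the state.** Put $|x|_z^2=(1+|z|)|x|^2+|D^{1/2}x|^2$ and $\Sigma=\{z:|\arg(z+\frac18)|\le7\pi/12\}$. For complex $q$ with $|q_k|\le3/2$,

$$
x^*(zI-A(q))x=(z+\tfrac18)|x|^2+(1+\theta)|D^{1/2}x|^2\quad\text{with }|\theta|\le7/8 .
$$

Since $7\pi/12+\arcsin(7/8)<\pi$, we obtain

$$
|x^*(zI-A(q))x|\gtrsim|x|_z^2\qquad(z\in\Sigma).
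\tag{6.3}
$$

Hence $X=\sum_\alpha X_\alpha(z)q^\alpha$ with $|X_\alpha(z)|_z\lesssim(2/3)^{|\alpha|}(1+|z|)^{-1/2}$ on $\Sigma$.

Let $m$ be a power of two. Following [New64], use the geometric nodes $s_j=e^{j/m}$, $0\le j\le m^2$, and put

$$
\Theta(s)=\prod_j\frac{s-s_j}{s+s_j},\qquad\tilde X_\alpha(s)=\sum_j\frac{\Theta(s)X_\alpha(s_j)}{\Theta'(s_j)(s-s_j)} .
$$

For imaginary $s$, the residue theorem gives

$$
X_\alpha(s)-\tilde X_\alpha(s)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{\Theta(s)}{\Theta(z)}\frac{X_\alpha(z)}{z-s}\,dz .
$$

On $\partial\Sigma$ we have $-\operatorname{Re}z\gtrsim1+|z|$, so each factor of $1/\Theta(z)$ has modulus at most $1$. If $|z|\le e^m$, at least $m$ nodes are comparable to $1+|z|$, and their factors are at most $1-1/K$. Thus $|1/\Theta(z)|\le e^{-m/K}(1+|z|)^{1/4}$ on all of $\partial\Sigma$. Moreover $|\Theta(s)|=1$, and

$$
|z-s|\gtrsim1+|z|+|s|,\qquad|X_\alpha(z)|_s\lesssim(2/3)^{|\alpha|}\frac{(1+|z|+|s|)^{1/2}}{1+|z|}.
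$$

Integrating, we find that $\tilde X=\sum_{\max\alpha_k<m}\tilde X_\alpha q^\alpha$ satisfies

$$
|X-\tilde X|_s\lesssim e^{-m/K}(1+|s|)^{-1/4}\quad\text{on }i\mathbb R\times\mathcal Q .
\tag{6.4}
$$

The output error is therefore $O(e^{-m/K}(1+|s|)^{-3/4})$. Its norm is at most $\varepsilon^2$ for a suitable $m\asymp N$.

**Upper bounds for affine ROMs and projections.** Lemma 3.1 applies to $c^T\tilde X$ with $R_0=\operatorname{diag}(s_j)$ and $b_0=(1,\dots,1)^T$. This bounds $r_{\rm aff}$.

Next, $\tilde X$ lies in the span of the $(m^2+1)m^d$ real snapshots $\partial_q^\alpha X(s_j,0)$. Galerkin projection onto this span is stable. By (6.3) and Céa's lemma it is quasi-optimal in $|\cdot|_s$, so (6.4) bounds $r_{\rm proj}$.

**Upper bound for diagonal ROMs.** Both $1/|\Theta'(s_j)|$ and the modulus of the residue of $\Theta$ at $-s_j$ equal

$$
2s_j\prod_{l\ne j}\coth\frac{|l-j|}{2m}\le e^{Km}.
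$$

So $c^T\tilde X$ is a combination of the functions $q^\alpha/(s+s_j)$, with coefficients of total modulus at most $e^{Km}$. For $k=|\alpha|\ge1$, where $k\le dm$, the beta integral gives

$$
\frac1{s+s_j}=\int_{s_j}^\infty\frac{k(u-s_j)^{k-1}}{u^k}\,\varphi_u(s)\,du,\qquad\varphi_u(s)=\frac{u^k}{(s+u)^{k+1}} .
$$

The weight is at most $k/u$, and $\|\varphi_u\|_{\mathcal H_2}\le u^{-1/2}$. Cutting the integral at $2^n$ thus costs at most $2k2^{-n/2}$.

For $0\le l<n$, the map $u\mapsto\varphi_u\in\mathcal H_2$ is holomorphic and bounded by $5^k$ on the disc $|u-\frac32 2^l|\le2^l$. Interpolating it at $n$ Chebyshev points of $[2^l,2^{l+1}]$ has error $O(5^k2^{-n})$.

With $n=Km$, it follows that $c^T\tilde X$ is within $\varepsilon^2$ of the span of

$$
q^\alpha/(s+u)^{|\alpha|+1},\qquad\max\alpha_k<m,\quad u\in\mathcal U ,
$$

where $\mathcal U$ consists of these $n^2$ points and the nodes $s_j$. Each such function is a multiple of $\partial_w^\alpha(s+u+w\cdot q)^{-1}$ at $w=0$. Replace the derivatives by finite differences on the grid $\eta\{0,\dots,m-1\}^d$. For small $\eta$, this gives a stable diagonal ROM of order at most $|\mathcal U|m^d\lesssim N^{d+2}$ and error at most $\varepsilon$. ∎

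For $d=2$, affine ROMs of order $N^2$ suffice, just as without parameters, while diagonal ROMs and interpolatory projections need order $N^4$.

## 7 Conclusions

We determined the worst-case orders of three types of parametric ROMs for bounded and for parabolic dissipative dynamics. The three orders agree without parameters and separate once a parameter enters the dynamics. In particular, an IRKA-like method that is near-optimal among all affine ROMs on these classes can be confined neither to diagonal ROMs nor to interpolatory projections.

The results have several limitations. They are worst-case statements, and a particular FOM may show no gap. The constants depend on $d$. The projection bound does not cover bases formed by averaging or compressing a larger set of snapshots, as in proper orthogonal decomposition. Finally, the ROMs of Lemma 3.1 are stiff and contain a dense block. They have fewer states than a diagonal ROM of the same worst-case accuracy, but store about as many numbers.
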